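# Exact copy threshold for learning a unitary transformation from random mixed states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two random mixed states determine an $n$-qubit unitary if their images are known exactly. An experiment supplies only finitely many copies of each state, and we find the number of copies at which learning becomes possible. Let $d=2^n$. Take a fixed number $t$ of independent random inputs, the $j$th being the marginal of a Haar-random pure state on $\mathbb C^d\otimes\mathbb C^{r_j}$, with $r_j$ proportional to $d$. The learner receives $M_j$ copies of this input and $N_j$ copies of its image, both of order $d^2$ (or $M_j=\infty$ for a known input), and may measure everything jointly. We prove that, as $d\to\infty$, it can output a unitary with nonvanishing expected gate fidelity if and only if the limit of
$$s=\sum_{j=1}^t\frac{M_j}{M_j+dr_j}\cdot\frac{N_j}{N_j+dr_j}$$
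exceeds one. The transition is continuous, and strictly below it even a learner that keeps the data in quantum memory fails. For two known Hilbert–Schmidt random inputs, the threshold is $4^n$ copies of each image. If Hilbert–Schmidt inputs are also supplied as copies, the lowest threshold for the total number of copies is $8\cdot4^n$. It is attained by four states, and by no smaller dataset.

## I. Introduction

A quantum machine learning model can be trained to reproduce an unknown evolution from examples of its action. For a unitary $U$, each example consists of an input state $\rho$ and a label $U\rho U^\dagger$. Quantum examples are consumed when they are measured. A quantum dataset therefore has two costs: the number of distinct states and the number of copies.

Yu, Zhao, Zhao and Wang [1] determined the first cost. They showed that exact learning of an $n$-qubit unitary takes $2^n$ pure states but only two mixed states, and that two Hilbert–Schmidt random states will do. Reich, Gualdi and Koch [2] had proved a related statement for gate characterization. Both results assume exact access to the states, and Ref. [1] asks how dataset size and error are related when training is not perfect. Finite sampling is a source of imperfection that no hardware can remove. This leads to our question: *how many copies of a small dataset are needed before the unitary can be learned at all?*

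The no-free-lunch theorems [3,4] count distinct states and assume perfect training. Out-of-distribution bounds [5,6] compare the risks on different ensembles. Work on the optimal storage of unitaries [7] and on process tomography [8–10] does count uses of the process, but the learner chooses the probes. The transition found in Ref. [10] concerns how this count scales with the error. To our knowledge, it was not known whether a fixed dataset of mixed states has a sharp copy threshold.

In this work, we prove that it does, and we compute the threshold for a fixed number of random states of rank proportional to the dimension. Each example has a weight between zero and one, set by its copy numbers. In large dimension, a unitary with nonvanishing fidelity can be learned exactly when the weights sum to more than one. A single weight is always below one, which recovers the minimum size two of Ref. [1]. The converse holds for all collective measurements. Strictly below the threshold it also holds for quantum emulators [7,11], which never produce a classical description.

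As applications, we find the minimum size of such a dataset for given copy numbers, and the dataset that uses the fewest copies. The smallest dataset turns out not to be the cheapest.

Several of our tools come from elsewhere. The integral in our converse is the partition function of a free matrix gauge theory, and its divergence is the Hagedorn transition [12]. Second moments and invariant theory have been combined in classical inference [13,14]. Our estimator follows the long-walk method of Hopkins and Steurer [15], and diagrams like ours describe the fluctuations of Wishart matrices [16]. An inequality of Albarelli, Branford and Rubio [17] turns our noncommuting estimators into a single measurement. All propositions are proved in the Appendix.

## II. Main results on unitary learning

### A. The minimum number of copies problem

Let $d=2^n$. Draw independent Haar-random unit vectors $\psi_j\in\mathbb C^d\otimes\mathbb C^{r_j}$ for $j=1,\dots,t$, and let $\rho_j$ be the marginal of $\psi_j$ on $\mathbb C^d$. These are the induced measures of Ref. [18]. The choice $r_j=d$ gives the Hilbert–Schmidt measure, and with $t=2$ it gives the optimal dataset $\mathcal D_2$ of Ref. [1].

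For a Haar-random target $U$, the learner receives
$$\bigotimes_{j=1}^t\rho_j^{\otimes M_j}\otimes(U\rho_jU^\dagger)^{\otimes N_j}.$$
The numbers $N_j$ are finite. We write $M_j=\infty$ when the learner has a classical description of $\rho_j$.

We consider two kinds of learner.

- A *measuring learner* applies any joint measurement and outputs a unitary $V$. Let $F^{\rm cl}$ be the optimal value of $\mathbb E|\mathrm{Tr}\,U^\dagger V|^2/d^2$. The optimal expected quantum risk of Ref. [1] is $\frac d{d+1}(1-F^{\rm cl})$.
- An *emulator* applies any channel to the data and a fresh input. Let $F^{\rm q}$ be the optimal expected entanglement fidelity between the resulting map and $U$. Clearly $F^{\rm q}\ge F^{\rm cl}$.

A learner can apply a random unitary to all labels and undo it afterwards. The same values are therefore optimal for a worst-case target chosen independently of the inputs.

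Define
$$p_j=\frac{M_j}{M_j+dr_j},\qquad q_j=\frac{N_j}{N_j+dr_j},\qquad s=\sum_{j=1}^tp_jq_j,$$
with $p_j=1$ if $M_j=\infty$. In the *proportional regime*, $t$ is fixed, $d\to\infty$, and $\kappa_j=r_j/d$, $p_j$ and $q_j$ have limits in $(0,\infty)$, $(0,1]$ and $(0,1)$, respectively. In asymptotic statements, the same symbols denote the limits.

**Theorem 1 (Copy threshold).** *In the proportional regime, $F^{\rm cl}\to0$ if $s\le1$, and $\liminf F^{\rm cl}>0$ if $s>1$. If $s<1$, then also $F^{\rm q}\to0$.*

The theorem follows from the next three propositions.

### B. Upper bound on the fidelity

Write $P(z)=\prod_{i\ge1}(1-z^i)^{-1}$, which is finite for $0\le z<1$.

**Proposition 2.** *For arbitrary $d,t,r_j,M_j,N_j$ with $s<1$,*
$$F^{\rm cl}\le\frac1d\sqrt{\frac{P(s)}{1-s}}.\tag{1}$$
*In the proportional regime with $s\ge1$ and $\alpha=\lim\sum_jN_j/d^2$,*
$$\limsup F^{\rm cl}\le2\sqrt{\alpha(s-1)}.\tag{2}$$

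The proof expands the data in polynomials of the states. Information about $U$ is carried by matrix products $\rho_{w_1}\cdots\rho_{w_m}$ and their images. Finite sampling damps each occurrence of $\rho_j$ by $p_jq_j$, so the $t^m$ products of length $m$ have total weight $s^m$. For $s<1$ these weights are summable. Equation (2) shows that the fidelity does not jump at $s=1$.

### C. Learning with quantum memory

A bound on estimation need not bound emulation. For example, a single Choi state of $U$ allows almost no estimation, yet it is a perfect copy of the Choi state. Emulators therefore need a separate argument.

**Proposition 3.** *In the proportional regime with $s<1$, no channel can turn the data into a state with nonvanishing expected fidelity to the Choi state of $U$. In particular, $F^{\rm q}\to0$.*

Below the threshold, almost all information about $U$ lies in polynomials of bounded degree. We use hypercontractivity to show that these polynomials cannot steer a large quantum output.

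### D. Learning above the threshold

**Proposition 4.** *In the proportional regime with $s>1$, let $a=\sum_jp_j^2q_j/\kappa_j$ and $b=\sum_jp_jq_j^2/\kappa_j$. Then*
$$\liminf F^{\rm cl}\ge\frac{(1-1/s)^2}{(1+a/s^2)(1+b/s^2)}.\tag{3}$$
*The pretty good measurement achieves this bound. If all $\kappa_j\ge1$, the bound is at least $\big(\frac{s-1}{s+1}\big)^2$.*

We estimate each matrix entry of the channel $X\mapsto UXU^\dagger$ by an observable built from long products of the training states. The variance of these observables is a sum of diagrams, and its leading part is a product of two geometric series. The observables do not commute, but the pretty good measurement inherits their correlation with $U$.

For $\mathcal D_2$, accurate learning takes place on the same scale of copies. The following complement uses only known tools [19,20].

**Proposition 5.** *There is an absolute constant $C$ such that, for $\mathcal D_2$ with $M_j,N_j\ge\nu d^2$ and fixed $\nu>0$, we have $\liminf F^{\rm cl}\ge1-C/\nu$.*

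**Remark 1.** One might first estimate each state separately. The protocol of Ref. [19] does so by random purification followed by the covariant pure-state measurement. After this protocol, any postprocessing obeys Eq. (1) with $s$ replaced by $\sum_jp_j^2q_j^2$ (see the Appendix). For $\mathcal D_2$ with known inputs, it therefore fails below $(1+\sqrt2)4^n$ copies per label, whereas a joint measurement succeeds above $4^n$.

## III. Applications

In this section all $r_j$ equal $r$, with $r/d$ tending to a positive constant. A dataset is called *sufficient* if $\liminf F^{\rm cl}>0$.

### A. Applications to the minimum dataset size

**Corollary 6.** *Suppose that $N_j/(dr)\to\nu\in(0,\infty)$ for every $j$. The minimum size of a sufficient random dataset is*
$$t_{\min}=\begin{cases}\lfloor1/\nu\rfloor+2&\text{if the inputs are known,}\\ \lfloor(1+1/\nu)^2\rfloor+1&\text{if }M_j=N_j.\end{cases}$$
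*With known inputs and unequal copy numbers in the proportional regime, $\mathcal D_2$ is sufficient exactly when $\lim N_1N_2/16^n>1$.*

Each statement is a rearrangement of $s>1$. For large $\nu$, both formulas give the value $t_{\min}=2$ of Ref. [1].

### B. Applications to the cheapest dataset

Suppose now that inputs and labels are both supplied as copies, and let $B=\sum_j(M_j+N_j)$.

**Corollary 7.** *Fix $\delta>0$. If $B\le(8-\delta)dr$, then $F^{\rm cl}=O(1/d)$ for every number of random states and every allocation of copies. With $(8+\delta)dr$ copies split equally, four states are sufficient. For small enough $\delta$, three states are not sufficient with this budget under any allocation.*

*Proof.* Put $\mu_j=M_j/(dr)$ and $\nu_j=N_j/(dr)$. The inequality of arithmetic and geometric means gives
$$(1+\mu_j)(1+\nu_j)(\mu_j+\nu_j)\ge8\mu_j\nu_j,$$
with equality only at $\mu_j=\nu_j\in\{0,1\}$. Hence $s\le B/(8dr)$, and Eq. (1) gives the first claim. Four states with $\mu_j=\nu_j>1$ have $s>1$. For three states and $B\le8dr$, the equality conditions exclude $s=1$. By compactness, $s$ stays bounded away from one for a slightly larger budget. ∎

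| Size $t$ | Known inputs: copies per label | $M_j=N_j$: copies per label | $M_j=N_j$: total copies |
|---|---|---|---|
| 2 | 1 | 2.414 | 9.657 |
| 3 | 1/2 | 1.366 | 8.196 |
| 4 | 1/3 | 1 | **8** |
| 5 | 1/4 | 0.809 | 8.090 |
| 9 | 1/8 | 1/2 | 9 |

*Table I. Thresholds for equal allocations, in units of $dr$. For Hilbert–Schmidt states, $dr=4^n$.*

## IV. Concluding remarks

For a fixed number of random mixed states of rank proportional to the dimension, one number $s$ decides whether a description of the unitary can be learned with nonvanishing fidelity. It gives the exact rate of exchange between distinct states, copies and rank.

Some questions remain. Our bounds do not determine the optimal fidelity above the threshold, and we have not treated emulators at $s=1$. We give no efficient circuit for the measurement. It would also be interesting to find the threshold for states with other spectra, and for targets that are general channels.

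# Appendix: Proofs of the main results

## 1. Expansion of the data

Fix $r$ and put $D=dr$. The phase-invariant square-integrable functions on the unit sphere of $\mathbb C^D$ decompose into inequivalent irreducible $\mathrm U(D)$-modules $\mathcal H_k$. Here $\mathcal H_k$ consists of the harmonic polynomials of bidegree $(k,k)$.

Let $\Delta_N=\dim\mathrm{Sym}^N\mathbb C^D$, let $\tau$ be the normalized trace on this symmetric subspace, and define
$$T_Nh=\Delta_N\int h(\psi)\,|\psi\rangle\langle\psi|^{\otimes N}\,d\psi.$$
This map is positive and unital, and $\tau(T_Nh)=\int h$. For $h\in\mathcal H_k$,
$$\tau\big((T_Nh)^\dagger T_Nh'\big)=\beta_k(N)\langle h,h'\rangle,\qquad\beta_k(N)=\prod_{i=0}^{k-1}\frac{N-i}{N+D+i}.\tag{S1}$$
These are the standard eigenvalues of the Berezin kernel $\Delta_N|\langle\phi|\psi\rangle|^{2N}$. Indeed, the kernel acts as a scalar on $\mathcal H_k$ by Schur's lemma. Applying it to $\psi_1^k\bar\psi_2^k$ gives the scalar $\frac{\Delta_N}{\Delta_{N+k}}\frac{N!^2}{(N-k)!(N+k)!}$ for $k\le N$, and zero otherwise.

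For a known input, set $T_\infty h=h$, $\tau=\int d\psi$ and $\beta_k(\infty)=1$.

In the converse proofs we give the learner more than the data. It receives $M_j$ copies of $(I\otimes R_j)\psi_j$ and $N_j$ copies of $(U\otimes R_j')\psi_j$. The unitaries $R_j,R_j'\in\mathrm U(r_j)$ are independent, Haar-random and hidden. A partial trace recovers the original data.

Let $L_U$ be the density of this state with respect to the product trace $\tau$, averaged over everything except $U$. Norms of operators on the data refer to $\tau$ in Sections 1–3. Let $\chi_{j,k}$ be the character of $\mathrm U(d)$ on the $\mathrm U(r_j)$-invariant part of $\mathcal H_k$.

**Lemma S1.** *There is a finite expansion $L_U=\sum_{\mathbf k}L_U^{\mathbf k}$, indexed by $\mathbf k=(k_1,\dots,k_t)$, such that*
$$\tau(L_U^{\mathbf k}L_{U'}^{\mathbf k'})=\delta_{\mathbf k\mathbf k'}\,\beta(\mathbf k)\prod_j\chi_{j,k_j}(U^\dagger U'),$$
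*where $\beta(\mathbf k)=\prod_j\beta_{k_j}(M_j)\beta_{k_j}(N_j)\le\prod_j(p_jq_j)^{k_j}$.*

*Proof.* The state is a product over $j$, so consider one factor. After averaging over $R$ and $R'$, the input and label densities are $\mathrm U(r)$-invariant functions of $\psi$. Choose a real orthonormal basis $\{h\}$ of the invariant functions, adapted to the spaces $\mathcal H_k$. The coefficients of the two densities along $h$ are $T_Mh$ and $T_N(h\circ U^{-1})$. By Parseval's identity, the factor equals
$$\sum_hT_Mh\otimes T_N(h\circ U^{-1}).$$
Group the terms by degree and apply Eq. (S1). ∎

**Lemma S2.** *Let $m_\ell(\mathbf k)=\int|\mathrm{Tr}\,W|^{2\ell}\prod_j\chi_{j,k_j}(W)\,dW$. Then $m_\ell(\mathbf k)\ge0$. If $z_j\ge0$ and $z=\sum_jz_j<1$, then*
$$\sum_{\mathbf k}m_\ell(\mathbf k)\prod_jz_j^{k_j}\le\frac{\ell!\,P(z)}{(1-z)^\ell}.$$

*Proof.* The number $m_\ell(\mathbf k)$ is the dimension of the invariant subspace of a tensor product. It can only increase when a factor is enlarged.

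Write $S_\lambda$ for the Schur modules of $\mathrm U(d)$. By the Cauchy decomposition, the $\mathrm U(r)$-invariant polynomials of bidegree $(k,k)$ form the module $\bigoplus_\lambda S_\lambda\otimes S_\lambda^*$, where $\lambda\vdash k$ has at most $r$ rows. This is a submodule of $\mathrm{Sym}^k(\mathbb C^d\otimes\mathbb C^{d*})$. Using the generating function of symmetric powers and $\sum_jz_j^i\le z^i$, it suffices to bound
$$\int|\mathrm{Tr}\,W|^{2\ell}\exp\Big(\sum_{i\ge1}\frac{z^i}{i}|\mathrm{Tr}\,W^i|^2\Big)dW.$$
For every $d$,
$$\int\prod_i|\mathrm{Tr}\,W^i|^{2c_i}\,dW\le\prod_ii^{c_i}c_i!.$$
This follows as in Ref. [21]. The left side is the sum of the squared symmetric-group characters at cycle type $(c_i)$, over partitions with at most $d$ rows. The right side is the same sum over all partitions.

Expanding the exponential now gives the bound
$$\sum_{c\ge0}\frac{(c+\ell)!}{c!}z^c\;\prod_{i\ge2}\frac1{1-z^i}=\frac{\ell!\,P(z)}{(1-z)^\ell}.\qquad∎$$

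## 2. Proof of Proposition 2

Let $\{E_x\}$ be an orthonormal Hermitian basis of the $d\times d$ matrices, and put $f_{xy}(U)=\mathrm{Tr}(E_xUE_yU^\dagger)$. These functions are real, and
$$\sum_{x,y}f_{xy}(U)f_{xy}(V)=|\mathrm{Tr}\,U^\dagger V|^2.\tag{S2}$$
Let $g_i$ be the coordinates of $f^{\otimes\ell}$. For a measurement $\Lambda(dV)$, define
$$A_i=\int g_i(U)L_U\,dU,\qquad B_i=\int g_i(V)\Lambda(dV).$$
Since $B_i^2\le\int g_i^2\,d\Lambda$, we have $\sum_i\|B_i\|_2^2\le d^{2\ell}$. Lemma S1 gives $\sum_i\|A_i\|_2^2=\sum_{\mathbf k}\beta(\mathbf k)m_\ell(\mathbf k)$. Moreover, $\mathbb E|\mathrm{Tr}\,U^\dagger V|^{2\ell}=\sum_i\tau(A_iB_i)$. The Jensen and Cauchy–Schwarz inequalities yield
$$(F^{\rm cl})^2\le\frac1{d^2}\Big(\sum_{\mathbf k}\beta(\mathbf k)m_\ell(\mathbf k)\Big)^{1/\ell}.\tag{S3}$$
Equation (1) follows from Lemma S2 with $\ell=1$ and $z_j=p_jq_j$.

For Eq. (2), fix $\theta>\ln s$. With $q=N/(N+D)$,
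$$\beta_k(N)\le q^ke^{-k(k-1)/(2N)}\le(qe^{-\theta})^ke^{N\theta^2+1}.$$
Take $\ell=\lceil\theta^2\sum_jN_j\rceil$ and $z_j=p_jq_je^{-\theta}$. The sum in Eq. (S3) is then at most $e^{\ell+t}\ell!\,P(se^{-\theta})(1-se^{-\theta})^{-\ell}$. By Stirling's formula,
$$\limsup\,(F^{\rm cl})^2\le\frac{\alpha\theta^2}{1-se^{-\theta}}.$$
If $s=1$, let $\theta\to0$. If $s>1$, take $\theta=2\ln s$ and use $\ln s\le(s-1)/\sqrt s$. ∎

For Remark 1, note that random purification produces exactly the state $L_U$. The covariant measurement then maps $T_Nh$ to the function $\beta_k(N)h$ of the outcome. This squares $\beta(\mathbf k)$ in Lemma S1, and the proof of Eq. (1) is otherwise unchanged.

## 3. Proof of Proposition 3

Feeding half of a maximally entangled state to an emulator gives a channel $\mathcal R$ from the data to $\mathbb C^{d^2}$. It therefore suffices to bound the fidelity $F$ between the output of any such channel and the Choi vector $\Phi_U$.

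Let $\{E_i\}$ now be an orthonormal Hermitian basis of the $d^2\times d^2$ matrices, and put
$$A_i=\int\langle\Phi_U|E_i|\Phi_U\rangle L_U\,dU,\qquad B_i=\mathcal R^\dagger(E_i).$$
Then $F=\sum_i\tau(A_iB_i)$. The Kadison–Schwarz inequality and $\sum_iE_i^2=d^2I$ give $\sum_i\|B_i\|_2^2\le d^2$.

Let $T$ be the tensor product of the $2t$ maps $T_{M_j},T_{N_j}$. Fix $K$. Let $\Pi$ be the orthogonal projection onto the operators $Th$, where $h$ is a phase-invariant polynomial of total degree at most $4K$ on the product of the $2t$ spheres. Then $\Pi L_U=\sum_{|\mathbf k|\le K}L_U^{\mathbf k}$.

*High degrees.* Fix $\gamma\in(s,1)$. Lemmas S1 and S2, with $\ell=1$ and $z_j=p_jq_j/\gamma$, give for large $d$
$$\sum_i\|A_i\|_2^2\le\frac C{d^2},\qquad\sum_i\|(1-\Pi)A_i\|_2^2\le\frac{C\gamma^K}{d^2},\tag{S4}$$
where $C$ is independent of $K$ and $d$. The high degrees thus contribute at most $\sqrt{C\gamma^K}$ to $F$.

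*Low degrees.* The map $T$ is positive, unital and trace preserving, so it contracts the $4$-norm. Hypercontractivity on spheres [22], which tensorizes, states that $\|h\|_4\le3^{k/2}\|h\|_2$ for polynomials of total degree at most $k$. For fixed $K$, the relevant eigenvalues in Eq. (S1) have positive limits. Hence, for large $d$ and every $H$ in the range of $\Pi$,
$$\|H\|_4\le C_K\|H\|_2,$$
with $C_K$ independent of $d$.

We now use the duality argument behind the level inequalities for Boolean functions [23]. If $0\le B\le I$, then
$$\|\Pi B\|_2^2=\tau(B\,\Pi B)\le\|B\|_{4/3}\|\Pi B\|_4\le C_K\,\tau(B)^{3/4}\|\Pi B\|_2.$$
Apply this to $B(v)=\mathcal R^\dagger(|v\rangle\langle v|)$, for a Haar-random unit vector $v\in\mathbb C^{d^2}$. We have $\tau(B(v))=\langle v|\eta|v\rangle$ for a fixed state $\eta$, so $\mathbb E\,\tau(B(v))^2\le2d^{-4}$. It follows that $\mathbb E\|\Pi B(v)\|_2^2\le2C_K^2d^{-3}$.

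On the other hand, $B(v)=\sum_i\langle v|E_i|v\rangle B_i$, and
$$\mathbb E\,\langle v|E_i|v\rangle\langle v|E_{i'}|v\rangle=\frac{\delta_{ii'}+\mathrm{Tr}E_i\,\mathrm{Tr}E_{i'}}{d^2(d^2+1)}.$$
The second term in the numerator is a positive semidefinite matrix. Therefore
$$\sum_i\|\Pi B_i\|_2^2\le d^2(d^2+1)\,\mathbb E\|\Pi B(v)\|_2^2\le4C_K^2d.$$
Together with Eq. (S4), this gives
$$F\le2C_K\sqrt{C/d}+\sqrt{C\gamma^K},$$
uniformly in $\mathcal R$. Let $d\to\infty$ and then $K\to\infty$. ∎

## 4. Proof of Proposition 4

The first lemma is the inequality of Ref. [17]. We include its short proof.

**Lemma S3.** *Let $\omega_U$ be finite-dimensional states with Haar average $\sigma$. Let $V$ be the outcome of the pretty good measurement $\sigma^{-1/2}\omega_V\sigma^{-1/2}dV$ on $\omega_U$. For every bounded real function $f$ and Hermitian operator $O$,*
$$\mathbb E f(U)f(V)\ge2\,\mathbb E\big[f(U)\,\mathrm{Tr}(\omega_UO)\big]-\mathrm{Tr}(\sigma O^2).$$

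*Proof.* Put $A=\mathbb Ef(U)\omega_U$, which is supported on the support of $\sigma$. In an eigenbasis of $\sigma$ on that support,
$$\mathbb Ef(U)f(V)=\sum_{i,i'}\frac{|A_{ii'}|^2}{\sqrt{\sigma_i\sigma_{i'}}}\ge\sum_{i,i'}\frac{2|A_{ii'}|^2}{\sigma_i+\sigma_{i'}}\ge2\,\mathrm{Tr}(AO)-\mathrm{Tr}(\sigma O^2).$$
The last step completes the square in each entry. ∎

### Coherent states

If an input is known, the learner prepares $d^3$ copies of it. We may thus assume that all $M_j$ are finite.

For the rest of this section, $p_j$ and $q_j$ are constants slightly smaller than their true limits, still with $s>1$. We prove Eq. (3) for these constants, and the proposition follows by continuity. Put $\mu_j=p_j/(1-p_j)$ and $\nu_j=q_j/(1-q_j)$.

Write $\psi_j=G_j/\|G_j\|$, where $G_j$ is a $d\times r_j$ matrix of independent standard complex Gaussians and $\|G_j\|$ is its Hilbert–Schmidt norm. Consider the product of bosonic coherent states
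$$\bigotimes_j|\sqrt{\mu_j}\,G_j\rangle\otimes|\sqrt{\nu_j}\,UG_j\rangle,\tag{S5}$$
and write $\langle\cdot\rangle$ for expectations in it. Conditioned on the $2t$ particle numbers, this state consists of copies of $\psi_j$ and $(U\otimes I)\psi_j$.

The particle numbers are Poisson variables with means $\mu_j\|G_j\|^2$ and $\nu_j\|G_j\|^2$. They are therefore independent of $U$ and of all $\psi_j$. The probability $\varepsilon$ that one of them exceeds the available $M_j$ or $N_j$ tends to zero.

Suppose that an observable commutes with $\mathrm U(r_j)$ on each of the $2t$ Fock spaces separately. Then it conserves the particle numbers, and it acts only on the first factors in
$$\mathrm{Sym}^N(\mathbb C^d\otimes\mathbb C^r)=\bigoplus_\lambda S_\lambda(\mathbb C^d)\otimes S_\lambda(\mathbb C^r).$$
In each sector it is thus the restriction of a permutation-invariant observable on copies of $\rho_j$ and $U\rho_jU^\dagger$, and the two have the same moments. In particular, the learner needs no purifications.

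### The estimator

For a polynomial $h$ in the entries $g$ of the $G_j$ and their conjugates, let ${:}h{:}=\exp(-\sum_g\partial_g\partial_{\bar g})h$ be its Wick ordering. For a word $w\in\{1,\dots,t\}^m$, where $m=\lceil\ln^2d\rceil$, define
$$P_w=G_{w_1}G_{w_1}^\dagger\cdots G_{w_m}G_{w_m}^\dagger,\qquad c_w=\prod_{i=1}^m\frac{p_{w_i}q_{w_i}}{d\,r_{w_i}}.$$
In ${:}P_w{:}$, replace each entry of $G_j$ by the corresponding input annihilation operator divided by $\sqrt{\mu_j}$, replace conjugates by adjoints, and order normally. Call the resulting $d\times d$ matrix of operators $X_w$. Define $Y_w$ in the same way on the labels, using $\nu_j$. Wick ordering commutes with unitary changes of variables, so
$$\langle X_w\rangle={:}P_w{:},\qquad\langle Y_w\rangle=U\,{:}P_w{:}\,U^\dagger.$$
Our estimator of $f_{xy}(U)$ is a multiple of
$$O_{xy}=\sum_wc_w\,\mathrm{Tr}(E_xY_w)\,\mathrm{Tr}(E_yX_w^\dagger).$$
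Here $E_x$ is the basis of Eq. (S2), and the traces run over the matrix indices only. Taking the adjoint reverses $w$, so $O_{xy}$ is Hermitian. It also has the required $\mathrm U(r_j)$ invariance.

Summing over the basis gives
$$S:=\mathbb E\sum_{x,y}f_{xy}(U)\langle O_{xy}\rangle=\sum_wc_w\,\mathbb E\,\mathrm{Tr}\big({:}P_w{:}\;{:}P_w{:}^\dagger\big)\ge d\,s^m.\tag{S6}$$
For the inequality, note that all Wick pairings contribute nonnegatively, and that pairing each matrix with its own adjoint gives $d\prod_i(d\,r_{w_i})$. Similarly,
$$Q:=\mathbb E\sum_{x,y}\langle O_{xy}^2\rangle=\sum_{w,v}c_wc_v\,\mathbb E\big[\langle\mathrm{Tr}\,Y_wY_v^\dagger\rangle\langle\mathrm{Tr}\,X_w^\dagger X_v\rangle\big].\tag{S7}$$

**Lemma S4.** *We have $Q\le(C_*+o(1))s^{2m}$, where*
$$C_*=\frac{(1+a/s^2)(1+b/s^2)}{(1-1/s)^2}.$$

*Proof.* **Step 1: diagrams.** The traces in Eq. (S7) are unitarily invariant, so we may take $U=I$.

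Call $Y_w$, $Y_v^\dagger$, $X_w^\dagger$ and $X_v$ the four *strands*. Each has $2m$ *letters*, of the form $G$ or $G^\dagger$. Number the letters of $P_w$ from $1$ to $2m$, and give each letter of $P_w^\dagger$ the number of its adjoint. The two traces are then the circles
$$Y_w(1,\dots,2m)\,Y_v^\dagger(2m,\dots,1)\qquad\text{and}\qquad X_w^\dagger(2m,\dots,1)\,X_v(1,\dots,2m).$$

Gaussian expectation contracts $g$ with $\bar g$, with weight one. Wick ordering cancels all contractions within a strand. Normal ordering of the product $Y_wY_v^\dagger$ adds contractions of weight $1/\nu_j$ between a $g$ in the left factor and a $\bar g$ in the right factor. The same holds for $X_w^\dagger X_v$, with weight $1/\mu_j$.

Thus Eq. (S7) is a sum over *diagrams*, which are perfect matchings that pair each $G$ with a $G^\dagger$ of another strand. Paired letters must have the same index $j$. The weight of an edge is

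- $1+1/\nu_j=1/q_j$, from a $G$ in $Y_w$ to a $G^\dagger$ in $Y_v^\dagger$;
- $1+1/\mu_j=1/p_j$, from a $G$ in $X_w^\dagger$ to a $G^\dagger$ in $X_v$;
- $1$, in all other cases.

A *corner* is one of the $8m$ matrix indices between consecutive letters. *Inner* corners lie within a factor $G_jG_j^\dagger$ and take $r_j$ values. All other corners take $d$ values. The four corners where strands meet are *junctions*.

A diagram identifies the corners in classes called *faces*, whose sizes are their *degrees*. Let $\phi$ be the number of faces. A face of degree one must be a junction, since no edge stays within a strand.

Each of the $2m$ symbols of $w$ and $v$ is a *slot* and owns four letters. The edges join the slots into connected components, and the index $j$ is constant on each component. A slot that forms a component by itself is *straight*. Each of its two $Y$ letters is then paired with its $X$ letter of the same number.

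Suppose that a component has $u$ slots, $h$ inner faces, $e$ edges of weight $1/q_j$ and $e'$ edges of weight $1/p_j$. After summing over $w$ and $v$, the value of the diagram is
$$d^{\phi-4m}\prod_{\text{components}}\ \sum_jp_j^{u-e'}q_j^{u-e}\kappa_j^{h-u}.\tag{S8}$$

**Step 2: negligible diagrams.** Call a face *regular* if it has degree two and contains no junction. Let $J$ be the number of corners in irregular faces. We need three bounds.

First, there are at most $(8m)^{2J}$ diagrams with a given $J$. The irregular corners cut the circles into $J$ arcs. Across a regular corner, consecutive letters have consecutive partners in reverse order. The cuts and the partner of the first letter of each arc therefore determine the diagram.

Second, at most four irregular faces contain a junction, and the others have degree at least three. Hence
$$\phi-4m=\sum_{\text{faces}}\Big(1-\frac{\deg}2\Big)\le4+\frac J3-\frac J2=4-\frac J6.$$

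Third, let $\kappa_0=\min(1,\kappa_1,\dots,\kappa_t)$. If there are $c$ components, the product in Eq. (S8) is at most $\kappa_0^{-J/2}s^c$. To see this, note that the edges counted by $e$ form a matching between slots of $w$ and slots of $v$. So $e\le u/2$ and $u-e\ge1$, and likewise $u-e'\ge1$. Also, $u-h$ is the sum of $\deg/2-1$ over the inner faces of the component. It is nonnegative, and its sum over all components is at most $J/2$.

Put $\Gamma=64m^2\kappa_0^{-1/2}=d^{o(1)}$. If one of the two words has no straight slot, then $c\le3m/2$. Such diagrams contribute at most
$$s^{3m/2}\sum_J\Gamma^Jd^{4-J/6}=o(s^{2m}).$$
In every other diagram the two circles are connected. Euler's formula then gives $\phi-4m=-2\mathsf g$, where $\mathsf g$ is the genus. The diagrams with $\mathsf g\ge1$ contribute at most
$$s^{2m}\sum_J\Gamma^J\min(d^{-2},d^{4-J/6})=d^{-2+o(1)}s^{2m}.$$

**Step 3: the remaining diagrams.** These have genus zero and a straight slot in each word. Choose straight edges $Y_w(i)$–$X_w^\dagger(i)$ and $Y_v^\dagger(i')$–$X_v(i')$. Contracting the first edge merges the two circles into one, on which the matching is noncrossing. The second edge divides this circle into two sides. One side consists of the four consecutive blocks
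$$Y_v^\dagger(i'-1,\dots,1),\quad Y_w(1,\dots,i-1),\quad X_w^\dagger(i-1,\dots,1),\quad X_v(1,\dots,i'-1).$$

Let $n_{kl}$ count the edges between blocks $k$ and $l$. No edge lies within a block. Blocks 1 and 3 together have the same length as blocks 2 and 4, so $n_{13}=n_{24}$. Edges of these two kinds would cross, so both numbers vanish. Blocks 2 and 3 have equal length, which then gives $n_{12}=n_{34}$.

Call this common value $k_{\rm L}$. Noncrossing now determines this side. The first $k_{\rm L}$ letters are *turned*: $Y_w(l)$ is paired with $Y_v^\dagger(l)$, and $X_w^\dagger(l)$ with $X_v(l)$. The remaining letters are paired as in straight slots. The same argument applies to the other side, where the last $k_{\rm R}$ letters are turned. The diagram is therefore determined by $(k_{\rm L},k_{\rm R})$.

Its components are of four kinds.

| Component | $(u,h,e,e')$ | Factor in Eq. (S8) |
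|---|---|---|
| Straight slot | $(1,1,0,0)$ | $s$ |
| Two slots, both letters turned | $(2,2,1,1)$ | $s$ |
| Two slots, only the first letter turned | $(2,1,1,0)$ | $a+o(1)$ |
| Two slots, only the second letter turned | $(2,1,0,1)$ | $b+o(1)$ |

Relative to $s^{2m}$, the left end contributes $s^{-l}$ if $k_{\rm L}=2l$, and $s^{-l-2}(a+o(1))$ if $k_{\rm L}=2l+1$. The right end contributes the same with $b$ in place of $a$. Summing both geometric series gives $C_*+o(1)$. ∎

### Completion of the proof

Let $\omega_U$ be the state of the actual data, averaged over the inputs. For each choice of particle numbers that does not exceed the available copies, $O_{xy}$ defines an observable on the data. For other choices, use the zero observable.

This truncation does not increase $Q$. By Cauchy–Schwarz and $\sum_{x,y}f_{xy}^2=d^2$, it changes $S$ by at most $d\sqrt{\varepsilon Q}=o(d\,s^m)$.

Apply Lemma S3 to $f_{xy}$ and $\lambda O_{xy}$, sum over $x,y$, and average over the particle numbers. By Eqs. (S2) and (S6) and Lemma S4, the pretty good measurement satisfies, for $\lambda>0$,
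$$\mathbb E|\mathrm{Tr}\,U^\dagger V|^2\ge2\lambda(1-o(1))\,d\,s^m-\lambda^2(C_*+o(1))s^{2m}.$$
The choice $\lambda=d/(C_*s^m)$ gives fidelity at least $1/C_*-o(1)$, which is Eq. (3). If all $\kappa_j\ge1$, then $a,b\le s$, which gives the simplified bound. ∎

## 5. Proof of Proposition 5

Here $\|\cdot\|_2$ is the unnormalized Hilbert–Schmidt norm. From $N$ copies of $\rho$, the protocol of Ref. [19] returns an estimate $\hat\rho$ with
$$\mathbb E\|\sqrt\rho\sqrt{\hat\rho}\|_1^2\ge\frac{N+1}{N+d^2}.$$
Hölder's inequality gives $\mathrm{Tr}\sqrt\rho\sqrt{\hat\rho}\ge\|\sqrt\rho\sqrt{\hat\rho}\|_1^2$. Hence $\mathbb E\|\sqrt{\hat\rho}-\sqrt\rho\|_2^2\le2/\nu$.

Estimate the inputs by $\hat\rho_j$ and the labels by $\hat\sigma_j$. Let $V$ minimize $\sum_j\|V\sqrt{\hat\rho_j}V^\dagger-\sqrt{\hat\sigma_j}\|_2^2$. With $W=U^\dagger V$, the triangle inequality gives
$$\mathbb E\sum_j\|[W,\sqrt{\rho_j}]\|_2^2\le64/\nu.$$

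The spectral distribution of $\sqrt{d\rho_j}$ converges to the quarter-circle law on $[0,2]$, and its eigenbasis is Haar-random and independent of the spectrum. Let $H$ be the distribution function of this law, and put $g=e^{2\pi iH}$, which is 4-Lipschitz. The eigenvalues of $g(\sqrt{d\rho_j})$ are asymptotically equidistributed on the circle. These two matrices can therefore be coupled to independent Haar unitaries $u_1,u_2$, with operator-norm error $o(1)$ in probability.

Hastings [20] proved that the norm of $X\mapsto\frac14\sum_j(u_jXu_j^\dagger+u_j^\dagger Xu_j)$ on traceless matrices tends to $\sqrt3/2$ in probability. Since $4-2\sqrt3>1/2$, with probability $1-o(1)$ every unitary $W$ satisfies
$$\frac d2\Big(1-\frac{|\mathrm{Tr}\,W|^2}{d^2}\Big)\le\sum_j\|[W,g(\sqrt{d\rho_j})]\|_2^2\le16d\sum_j\|[W,\sqrt{\rho_j}]\|_2^2.$$
The second inequality is the Lipschitz bound, applied entrywise in an eigenbasis of $\rho_j$. Taking expectations proves the claim. ∎
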